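# The Sample Complexity of Identifying Stochastic Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina showed that polynomially many strings do not suffice to identify stochastic deterministic finite automata. We determine how many do. For automata with $n$ states, $\sigma\ge2$ letters and probabilities that are multiples of $1/K$, identification with confidence $1-\delta$ takes $\Theta(K^{2n}\ln(s/\delta))$ strings, where $s=\min(\sigma,K)$. As $K$ and $s/\delta$ grow, the leading constant tends to $32/27$, and an algorithm running in time polynomial in its sample attains it. For arbitrary rational probabilities, and even without determinism, a sample singly exponential in the size of the automaton suffices. We also prove nearly matching bounds for nondeterministic automata and for specific sampling queries.

## 1 Introduction

A stochastic finite automaton [Paz71] is a finite description of a distribution over strings. When the automaton is deterministic, its structure [CO94, CO99] and its rational probabilities [dlHT00] can be identified in the limit with probability one.

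De la Higuera and Oncina [dlHO04, Theorem 2] proved that this convergence cannot take place within a polynomial number of strings. Their argument shows that choosing one probability among $K$ values takes $\Omega(\sqrt K)$ strings, whereas the probability occupies only $O(\log K)$ bits. It gives no dependence on the number of states and no upper bound. They proposed two remedies: taking all probabilities to be multiples of $1/K$, and letting the learner direct the sampling.

It is folklore that hiding a state behind a rare string, as in the lock automata of [Moo56, Ang81], forces about $K^n$ strings; see [MO19] for such an argument in a neighbouring model. Later work has mostly concerned approximation. There are polynomial algorithms when states are well distinguishable [CT04, PG07] or when conditional queries are allowed [LM24], and there are computational and query lower bounds [KMR+94, BCG13]. For stationary sources, Wieczyński [Wie26] recently obtained exact recovery of the graph under separation assumptions, leaving convergence rates open. We know of no earlier matching bounds for exact identification.

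After the definitions (section 2), we prove our main result (section 3). With $s=\min(\sigma,K)$, the number of strings necessary and sufficient for identification is

$$\Big(\frac{32}{27}+o(1)\Big)\,K^{2n}\ln\frac s\delta$$

as $K$ and $s/\delta$ tend to infinity, uniformly in $n$. For all $n,K,\sigma\ge2$ and $\delta\le1/8$, the formula is correct up to absolute constant factors. In particular the true cost is about the square of the lock bound, and no factor polynomial in $n$ appears.

We then allow arbitrary rational probabilities and nondeterminism (section 4). A separation lemma shows that the exponential lower bound of [dlHO04] has a singly exponential upper counterpart. For multiples of $1/K$ with $K\ge 8n$, nondeterminism raises the exponent from $2n$ to $4n-2$. Finally (section 5), we show that identification remains exponential when both remedies of [dlHO04] are applied together. Section 6 lists open questions.

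## 2 Notations and definitions

We write $\Sigma$ for an alphabet of $\sigma\ge2$ letters, $\lambda$ for the empty string and $\#\notin\Sigma$ for an end marker. A *stochastic language* $L$ is a distribution $p_L$ on $\Sigma^*$. It is determined by its prefix probabilities $P_L(u)=p_L(u\Sigma^*)$.

**Definition 1.** *A stochastic finite automaton (SFA) has finitely many states, one of which is initial. In state $q$ it either stops, or emits a letter $a$ and moves to $q'$, the latter with probability $M_a(q,q')$. The probabilities at each state are rational and sum to one, and the run stops with probability one. The automaton is deterministic (an SDFA) if for each $q$ and $a$ at most one $M_a(q,q')$ is nonzero. It is a $K$-SFA, or a $K$-SDFA, if all its probabilities are multiples of $1/K$.*

The classes $\mathcal D(n,K)$ and $\mathcal N(n,K)$ consist of the languages of $K$-SDFA and of $K$-SFA with at most $n$ states. The size $\|A\|$ is the length of a description of $A$ in which each probability is a fraction written in binary.

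Throughout, $n,K\ge2$, $s=\min(\sigma,K)$ and $0<\delta\le1/8$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

**Definition 2 (Sample complexity of identification).** *For a class $\mathcal C$, let $m(\mathcal C,\delta)$ be the least $m$ for which some learner, given $m$ independent strings from any $L\in\mathcal C$, returns a representation of exactly $L$ with probability at least $1-\delta$.*

The learner knows $\mathcal C$, may be randomised, and has unlimited time. The *strong polynomial identification* of [dlHO04] requires, among other things, that this number be polynomial in $1/\delta$ and in a bound on $\|A\|$.

Let $\beta(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ be the affinity of two distributions, and let $\mathrm{KL}$ be the Kullback–Leibler divergence. We use the following standard facts.

**Lemma 1.**

1. *The two error probabilities of any test between $P$ and $Q$ sum to at least $\beta(P,Q)^2/2$. Moreover $\beta(P,Q)\ge e^{-\mathrm{KL}(P\|Q)/2}$ and $\mathrm{KL}(P\|Q)\le\sum_x(P(x)-Q(x))^2/Q(x)$.*
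2. *If $\mathcal C$ contains two distinct languages of affinity at least $e^{-h}$, then $m(\mathcal C,\delta)\ge\ln(1/\delta)/(6h)$.*
3. *For every event $F$, $\;Q(F)\ln(1/P(F))\le \mathrm{KL}(Q\|P)+\ln2$.*
4. *With probability at least $1-2e^{-mg^2/8}$, the empirical prefix probabilities of $m$ strings from $L$ satisfy $|\hat P(u)-P_L(u)|<g/2$ for all $u$ simultaneously.*

*Proof.* For item 1 see [Tsy09, Chapter 2]. Affinity is multiplicative over independent draws, so in item 2 we get $2\delta\ge e^{-2hm}/2$; also $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. Item 3 is the data processing inequality for the indicator of $F$.

For item 4, the sets $u\Sigma^*$ are intervals of the lexicographic order, which embeds in the real line. By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], the uniform distance between the empirical and true distribution functions is at least $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$. Take $\varepsilon=g/4$. □

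## 3 About the number of strings needed for identification

### 3.1 An identification algorithm

Fix $L\in\mathcal D(n,K)$. Call a string $u$ *live* if $P_L(u)>0$. A live string has $P_L(u)\ge K^{-|u|}$ and at most $s$ live one-letter extensions. Its *law* $f(u)$ is the conditional distribution, on $\Sigma\cup\{\#\}$, of the symbol following the prefix $u$. For other strings put $f(u)=\bot$.

The states of the minimal SDFA of $L$ are the distinct functions $v\mapsto f(uv)$ with $u$ live. There are at most $n$ of them. The *depth* of a state is the length of a shortest string reaching it.

It is classical that $f$ is determined by its values up to length $2n-2$ [Moo56, TB73]. Estimating all these values separately would cost a union bound over exponentially many strings. The next lemma shows that few of the long strings, which are the expensive ones, need to be examined. Its test sets have the prefix–middle–suffix form used in conformance testing [Vas73, Cho78].

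**Lemma 2.** *Let $0\le\ell\le2n-2$ and $j=2n-2-\ell$.*

1. *From the values of $f$ on strings shorter than $\ell$, one can compute a set $T_\ell$ of at most $(j+1)^2s^{j+1}$ live strings of length $\ell$. Given in addition the values on $T_\ell$, one can compute $f$ on all strings of length $\ell$.*
2. *If $T_{2n-2}\neq\emptyset$, there is exactly one state of each depth $0,\dots,n-1$, and exactly two laws occur.*
3. *The minimal SDFA can be computed from the values of $f$ up to length $2n-2$.*

*Proof.* Call two states $k$-equivalent if they agree on all suffixes of length at most $k$. Let $c_k$ be the number of classes, with $c_{-1}=1$. Two states are $(k+1)$-equivalent exactly when they have the same law and their corresponding successors are $k$-equivalent. Hence the sequence $(c_k)$ increases strictly until it becomes constant.

It follows that $(n-2)$-equivalence is equality, and that $c_k-c_{k-1}\le n-k-1$ for $0\le k\le n-2$. Also, the depths that occur form an initial segment of the integers. So for $i\le n$ at most $n-i$ states have depth $i$.

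*Item 1.* If $\ell\le n-1$, take all live strings of length $\ell$. There are at most $s^\ell\le s^j$ of them.

Otherwise put $k=\ell-n$, so that $n-k-1=j+1$. We build two sets.

- Since $(k+1)+(n-2)=\ell-1$, we can decide whether two live strings of length at most $k+1$ reach the same state. Let $U$ contain one shortest string for each state of depth $k+1$. Then $|U|\le j+1$.
- Each state is reached by a string of length at most $n-1$. As $(n-1)+k=\ell-1$, we know its values on suffixes of length at most $k$. Start with $E=\emptyset$. While two $(k-1)$-equivalent states agree on $E$ without being $k$-equivalent, add to $E$ a string of length $k$ separating them. Each addition splits a class, so $|E|\le c_k-c_{k-1}\le j+1$.

Let $T_\ell$ be the set of live strings in $U\Sigma^{j+1}E$. It has the required size. It can be computed, because liveness at length $\ell$ is read from the laws at length $\ell-1$.

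Now write a live string of length $\ell$ as $uyv$, with $|u|=k+1$, $|y|=j+1$ and $|v|=k$. If the state of $u$ has depth at most $k$, replace $u$ by a shorter string reaching that state and look up the answer.

Otherwise we may assume $u\in U$. We then know $f(uye)$ for all $e\in E$ and for all $e$ shorter than $k$. Find a live $z$ with $|z|\le n-1$ and $f(ze)=f(uye)$ for all these $e$. One exists, for instance a shortest string reaching the state of $uy$. By the choice of $E$, any such $z$ reaches a state $k$-equivalent to that of $uy$. So $f(uyv)=f(zv)$, which is known.

*Item 2.* Here $k=n-2$. As $U\ne\emptyset$, some state has depth $n-1$, which gives the first claim. As $E\ne\emptyset$, we have $1=c_{-1}<c_0<\dots<c_{n-2}\le n$, so $c_0=2$.

*Item 3.* The given values decide $(n-2)$-equivalence, and thus equality of states, for all live strings of length at most $n$. This yields all states and transitions. □

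**Proposition 1.** *There is an algorithm that identifies every $L\in\mathcal D(n,K)$ with probability at least $1-\delta$ from*

$$m\ \ge\ \max\Big\{\frac{32}{27}\Big(1+\frac3K\Big)^2,\ \frac{21}K\Big\}\,K^{2n}\ln\frac{2s}\delta$$

*strings. Its running time is polynomial in $\sigma$, $m$ and the total length of the strings.*

*Proof.* The algorithm computes $f$ for $\ell=0,\dots,2n-2$ in turn using lemma 2, and returns the minimal SDFA. It obtains the values on $T_\ell$ from the sample as described below. It gives up if an estimate is not a distribution or a step of the lemma cannot be performed. Its table holds at most $2s^{2n-2}\le m$ live strings, which gives the time bound.

Fix all arbitrary choices in lemma 2. The sets $T_\ell$ of an error-free run then depend only on $L$. A first error must occur on one of these fixed sets, so a union bound over them suffices.

*Lengths $\ell<2n-2$.* For $x\in T_\ell$, take the empirical distribution of the symbol following the prefix $x$, and round each entry to the nearest multiple of $1/K$.

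Suppose $N$ sample strings have the prefix $x$. At most $s+1$ symbols can follow it, so by Hoeffding's inequality the rounding fails with probability at most $2(s+1)e^{-N/(2K^2)}$. The variable $N$ is binomial with success probability at least $K^{-\ell}$, and $1-e^{-1/(2K^2)}\ge1/(3K^2)$. Averaging over $N$, the failure probability is at most

$$3s\exp\Big(-\frac{m}{3K^{\ell+2}}\Big)=3s\exp\Big(-\frac{K^j m}{3K^{2n}}\Big)\le3s\Big(\frac\delta{2s}\Big)^{7j},$$

where $j=2n-2-\ell\ge1$ and we used $K^j\ge jK$. Since $3(j+1)^2s^{j+2}\le s^{7j}$, these lengths together contribute at most $\sum_{j\ge1}(\delta/2)^{7j}\le\delta/2$.

*Length $2n-2$.* There are at most $s$ strings in $T_{2n-2}$. If there is one, item 2 of lemma 2 applies. The two laws $\rho=f(\lambda)$ and $\rho'$ are already known. So are the set $B$ of letters looping on the initial state and the set $C$ of letters leading from it to the unique state of depth 1. No other letter can be emitted in the initial state.

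Write $x\in T_{2n-2}$ as $cx'$. Then $c\in C$, because $x$ begins with a shortest string to the state of depth $n-1$. All strings of the prefix-free set $B^*Cx'$ reach the same state as $x$. Since $\rho(C)\ge1/K$, a sample string has a prefix in this set with probability

$$\tau\ \ge\ \frac{\rho(C)}{\rho(C)+\rho(\#)}\,K^{-(2n-3)}\ \ge\ \frac{K^{-(2n-2)}}{\rho(\#)+1/K}.$$

The algorithm collects the symbols following these prefixes and chooses the likelier of $\rho$ and $\rho'$. Put $\beta=\beta(\rho,\rho')$. Given $N$ symbols, the choice is wrong with probability at most $\beta^N$, by Markov's inequality for the square root of the likelihood ratio. Averaging over $N$ gives at most $e^{-m\tau(1-\beta)}$.

The two laws differ by at least $1/K$ on at least two symbols $c_1,c_2$. If $a,a'\ge0$ and $|a-a'|\ge1/K$, then $(\sqrt a-\sqrt{a'})^2\ge1/(4K^2(a+1/K))$. Put

$$X=\rho(\#)+\tfrac1K,\qquad Y=\rho(c_1)+\tfrac1K,\qquad Z=\rho(c_2)+\tfrac1K .$$

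From $1-\beta=\frac12\sum_c(\sqrt{\rho(c)}-\sqrt{\rho'(c)})^2$ we obtain

$$\tau(1-\beta)\ \ge\ \frac{1}{8K^{2n}}\cdot\frac1X\Big(\frac1Y+\frac1Z\Big).$$

If one of the two symbols is $\#$, say $c_2$, the last factor equals $(X+Y)/(X^2Y)\ge27/(4(X+Y)^2)$. If neither is, it is at least $4/(X(Y+Z))\ge16/(X+Y+Z)^2$. In each case the sum being squared is at most $1+3/K$. Therefore

$$\tau(1-\beta)\ge\tfrac{27}{32}(1+3/K)^{-2}K^{-2n},$$

and the last length contributes at most $s\cdot\delta/(2s)=\delta/2$. □

### 3.2 A matching lower bound

We start from the familiar pair of machines for which the length $2n-2$ is attained: a path whose last state returns to its first or to its second state. We install $r$ independent choices of this kind in one automaton.

Take distinct letters $b,a_1,\dots,a_r$, where $r\le K/2$ and $r+\lfloor K/3\rfloor+1\le K$. Put $\Gamma=\{a_1,\dots,a_r\}$ and $\varepsilon=r/K$. For $\theta\in\{0,1\}^r$, the automaton $A_\theta$ has states $0,\dots,n-1$, starts in $0$, and is defined as follows.

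- Each $a_i$ has probability $1/K$ in every state.
- The letter $b$ has probability $\lfloor K/3\rfloor/K$, increased by $1/K$ in state $n-1$. The remaining probability is that of stopping.
- From a state $q<n-1$, the letter $a_1$ leads to $q+1$ and every other letter leads to $0$.
- From state $n-1$, the letter $a_i$ leads to $\theta_i$ and $b$ leads to $0$.

Append $\#$ to each string of an infinite sample, and cut after every $b$ and every $\#$. Each resulting *block* consists of a *word* $z\in\Gamma^*$ followed by a *label* in $\{b,\#\}$. All blocks begin in state $0$, so they are independent and identically distributed.

The word has distribution $\mu(z)=(1-\varepsilon)K^{-|z|}$, whatever $\theta$ is. Let $g_\theta(z)$ be 1 if $z$ leads from state $0$ to state $n-1$, and 0 otherwise. Given $z$, the label is $b$ with probability

$$t+\gamma\,g_\theta(z),\qquad\text{where } t=\frac{\lfloor K/3\rfloor}{K-r},\quad\gamma=\frac1{K-r}.$$

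Put $z_i=a_1^{n-1}a_ia_1^{n-2}$. Then $g_\theta(z_i)=\theta_i$, so the $A_\theta$ define distinct languages of $\mathcal D(n,K)$. Let $\theta^i$ be $\theta$ with bit $i$ flipped.

**Lemma 3.** *The set $Z_i=\{z\ne z_i: g_\theta(z)\ne g_{\theta^i}(z)\}$ satisfies $\mu(Z_i)\le((1-\varepsilon)^{-3}-1)\,\mu(z_i)$.*

*Proof.* Let $z\in Z_i$, and let $z'$ be its shortest prefix on which $g_\theta$ and $g_{\theta^i}$ differ. Before the end of $z'$, the two runs visit state $n-1$ at the same times. They visit it at least once, since the automata differ only there. The first visit follows a factor $a_1^{n-1}$.

The letter following the last common visit must be $a_i$, or the runs would coincide up to the end of $z'$. They are then in states $0$ and $1$, and a subsequent letter of $z'$ other than $a_1$ would merge them. So the rest of $z'$ is $a_1^{n-2}$.

Thus $z=x\,a_1^{n-1}\,y\,a_ia_1^{n-2}\,v$ with $x,y,v\in\Gamma^*$ not all empty. The bound follows from $\sum_{x\in\Gamma^*}K^{-|x|}=(1-\varepsilon)^{-1}$. □

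**Proposition 2.** $m(\mathcal D(n,K),\delta)=\Omega(K^{2n}\ln(1/\delta))$.

*Proof.* Take $r=1$, which is admissible for every $K\ge2$. Split the affinity of the two block distributions as $X+Y$, where $X$ comes from the blocks labelled $\#$ and $Y$ from those labelled $b$. The block with empty word gives $X\ge1/3$.

The two possible label distributions have affinity $1-O(K^{-2})$, since $t\to1/3$ as $K\to\infty$. By lemma 3, the words on which the label distributions differ have mass at most $8K^{-(2n-2)}$. Hence $h=1-X-Y=O(K^{-2n})$.

A string is a sequence of blocks labelled $b$ followed by one labelled $\#$. The affinity of the two languages is therefore $X/(1-Y)=X/(X+h)\ge e^{-3h}$. Apply lemma 1(2). □

To obtain the constant and the term $\ln s$, we use all $r$ bits together with a change of measure in the manner of Chernoff [Che52].

**Proposition 3.** *Along any sequence of parameters $(n,K,\sigma,\delta)$ with $K\to\infty$ and $s/\delta\to\infty$,*

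$$m(\mathcal D(n,K),\delta)\ge\big(\tfrac{32}{27}-o(1)\big)K^{2n}\ln(s/\delta).$$

*Proof.* Put $\Lambda=\ln(s/\delta)$ and $r=\min(\sigma-1,\lfloor K/\ln K\rfloor)$. Then $\varepsilon\to0$, $t\to1/3$, $\ln(r/\delta)\ge(1-o(1))\Lambda$, and

$$v:=\frac{\gamma^2}{t(1-t)}=\frac{9/2+o(1)}{K^2}.$$

Fix $0<\eta<1/4$. Suppose that, along a subsequence, at most $(1-2\eta)\frac{32}{27}K^{2n}\Lambda$ strings suffice. All estimates below are uniform in $\theta$ and $i$.

*From strings to blocks.* Let $M=\lfloor(1-\eta)\frac{16}9K^{2n}\Lambda\rfloor$. A block is labelled $\#$ with probability $2/3+o(1)$. By Hoeffding's inequality, $M$ blocks contain enough complete strings except with probability $e^{-\Omega(\eta^2M)}$, which is eventually at most $\delta$. So every $\theta$ can be recovered from $M$ blocks with error at most $2\delta$.

Maximum likelihood minimises the error averaged over $\theta$. For a contradiction it is thus enough to show that, for every true $\theta$, with probability greater than $2\delta$ some $\theta^i$ is strictly likelier than $\theta$.

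*The likelihood ratios.* Write the log-likelihood ratio of $\theta^i$ to $\theta$ as $S_i+R_i$. Here $S_i$ comes from the $N_i$ blocks with word $z_i$, and $R_i$ comes from the blocks with word in $Z_i$. The variable $N_i$ is binomial with mean $\nu=M\mu(z_i)\to\infty$, and

$$\nu v=(8(1-\eta)+o(1))\Lambda .$$

Consider a block on which the two hypotheses disagree. Let $t_0$ be the true probability of the label $b$ and $t_1$ the alternative one, so that $\{t_0,t_1\}=\{t,t+\gamma\}$. The contribution of the block is $O(\gamma)$ in absolute value, so its square is $O(v)$.

Suppose the label is instead drawn with parameter $t_\kappa=t_0+\kappa(t_1-t_0)$, for a fixed $\kappa\in[0,1]$. Identify Bernoulli distributions with their parameters. By Taylor expansion, the contribution has mean

$$\kappa\,\mathrm{KL}(t_1\|t_0)-(1-\kappa)\,\mathrm{KL}(t_0\|t_1)=(\kappa-\tfrac12+o(1))\,v,\tag{1}$$

and

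$$\mathrm{KL}(t_\kappa\|t_0)=(\kappa^2/2+o(1))\,v.\tag{2}$$

By lemma 3 and (1) with $\kappa=0$, the mean and the variance of $R_i$ are both $O(\varepsilon\nu v)=o(\Lambda)$.

Put $\xi=\eta/8$, and call $i$ *good* if $R_i\ge-\xi\Lambda$ and $|N_i-\nu|\le\nu^{2/3}$. By Chebyshev's inequality each $i$ is good with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least $r/2$ indices are good.

*Independent chances of error.* Condition on all words, and on the labels of all blocks whose word is not one of $z_1,\dots,z_r$. No $z_l$ belongs to any $Z_i$, so this fixes every $R_i$ and $N_i$. The variables $S_1,\dots,S_r$ are now independent.

Let $i$ be good, and redraw its $N_i$ labels with parameter $t_\kappa$, where $\kappa=\frac12+\xi$. By (1), $S_i$ then has mean $(8\xi(1-\eta)+o(1))\Lambda$ and variance $O(\Lambda)$. So it exceeds $\xi\Lambda$ with probability $1-o(1)$.

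By (2), the divergence of the redrawn labels from the true ones is $(\omega+o(1))\Lambda$, where $\omega=(1+2\xi)^2(1-\eta)<1$. Lemma 1(3) shows that, for the true labels, $S_i>\xi\Lambda$ has probability at least

$$q=e^{-(\omega+o(1))\Lambda}.$$

On this event $S_i+R_i>0$.

Now $rq/\delta\ge e^{(1-\omega-o(1))\Lambda}\to\infty$, so eventually $rq/2\ge8\delta$. Some $\theta^i$ is then strictly likelier than $\theta$ with probability at least $(1-o(1))(1-e^{-8\delta})$. For $\delta\le1/8$ we have $1-e^{-8\delta}\ge5\delta$, so this probability exceeds $2\delta$. □

**Theorem 1.** *For all $n,K,\sigma\ge2$ and $\delta\le1/8$, with $s=\min(\sigma,K)$,*

$$m(\mathcal D(n,K),\delta)=\Theta\big(K^{2n}\ln(s/\delta)\big).$$

*As $K\to\infty$ and $s/\delta\to\infty$, uniformly in $n$,*

$$m(\mathcal D(n,K),\delta)=\big(\tfrac{32}{27}+o(1)\big)K^{2n}\ln(s/\delta).$$

*Both upper bounds are attained in time polynomial in $\sigma$ and the size of the sample.*

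*Proof.* Proposition 1 gives the upper bounds, and proposition 3 gives the asymptotic lower bound. Since $K\ge s$, proposition 3 also gives the first lower bound once $s$ exceeds an absolute constant. For smaller $s$ we have $\ln(s/\delta)=O(\ln(1/\delta))$, and proposition 2 applies. □

An $n$-state $K$-SDFA has size $O(n\sigma\log(nK))$. Theorem 2 of [dlHO04] thus follows by fixing $n=2$ and letting $K$ grow. It follows equally by fixing $K=2$ and letting $n$ grow.

## 4 Identification of arbitrary stochastic automata

Let $D_q$ be the least common denominator of the probabilities at state $q$.

**Definition 3.** *The height of an SFA $A$ is $D(A)=\prod_qD_q$. The class $\mathcal H(D)$ consists of the languages of SFA of height at most $D$.*

Clearly $D(A)\le2^{\|A\|}$. A run may pass many times through a state with a large denominator. Clearing denominators at every step therefore separates two languages only by an amount whose exponent is quadratic in the size. We show that each denominator has to be paid only once. The chain of subspaces and the length bound in the next lemma are classical [Paz71, Tze92]; the addition is the statement on denominators.

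**Lemma 4.** *Let $A$ and $B$ be SFA with $N$ states in total that define different languages. There is a string $u$ with $|u|\le N-1$ such that $P_A(u)-P_B(u)$ is a nonzero integer multiple of $1/(D(A)D(B))$.*

*Proof.* Let $M_a$ be the matrices of the disjoint union of $A$ and $B$, and let $M_u$ be their product along $u$. Let $x$ be the row vector with entry $1$ at the initial state of $A$, entry $-1$ at that of $B$, and $0$ elsewhere. Then $P_A(u)-P_B(u)=xM_u\mathbf 1$. Let $k$ be the least length of a string for which this is nonzero.

Let $V_i\subseteq\mathbb Q^N$ be the span of the vectors $xM_u$ with $|u|\le i$, and put $V_{-1}=\{0\}$. Once two consecutive spaces coincide, the chain is constant. The vector $\mathbf 1$ annihilates $V_{k-1}$ but not $V_k$. Hence $\dim V_k\ge k+1$, and $k\le N-1$.

Put $G=\mathbb Z^N$ and $G'=\bigoplus_qD_q\mathbb Z$. Then $[G:G']=D(A)D(B)$, and $G'M_a\subseteq G$ for every $a$. Let $h_i$ be the index of the image of $G'\cap V_i$ in the image of $G\cap V_i$, both images being taken in $V_i/V_{i-1}$. An index is the product of the indices on the image and on the kernel, so

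$$[G\cap V_i:G'\cap V_i]=h_i\,[G\cap V_{i-1}:G'\cap V_{i-1}].$$

Thus $h_0\cdots h_{k-1}=[G\cap V_{k-1}:G'\cap V_{k-1}]$. This is the order of a subgroup of $G/G'$, so it divides $D(A)D(B)$.

We claim that $h_0\cdots h_{i-1}\,xM_u\in G+V_{i-1}$ whenever $|u|=i$. For $i=0$ this says $x\in G$. Suppose it holds for $u$. The vector lies in $V_i$, hence in $(G\cap V_i)+V_{i-1}$. Multiplication by $h_i$ puts it in $G'+V_{i-1}$, and multiplication by $M_a$ then puts it in $G+V_i$. This is the claim for $ua$.

Take $i=k$ and multiply by $\mathbf 1$. We find that $h_0\cdots h_{k-1}\,xM_u\mathbf 1$ is an integer, as required. □

**Theorem 2.** *For $D\ge5$, $\;m(\mathcal H(D),\delta)=\Theta(D^4\ln(1/\delta))$. In particular, $\lceil 8\cdot16^S\ln(2/\delta)\rceil$ strings suffice to identify any SFA of size at most $S$.*

*Proof.* Return any language of the class whose prefix probabilities all differ from the empirical ones by less than $g/2$, where $g=D^{-2}$. By lemma 4 there is at most one such language. By lemma 1(4), the target qualifies with probability at least $1-\delta$ when $m\ge8D^4\ln(2/\delta)$.

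For the lower bound put $k=\lfloor(D-1)/2\rfloor$. Take two one-state automata that repeat the same letter and stop with probabilities $k/(2k+1)$ and $(k-1)/(2k-1)$ respectively. These numbers lie in $[1/3,1/2]$ and differ by $1/(4k^2-1)$. The two geometric distributions have divergence $O(D^{-4})$, and lemma 1(1–2) applies. □

For a fixed alphabet, the automata in the lower bound have size $O(\log D)$. The sample complexity at size $S$ is therefore $2^{\Theta(S)}\ln(1/\delta)$, with or without determinism. Measured in $n$ and $K$, however, nondeterminism essentially squares the cost.

**Theorem 3.** *If $K\ge8n$, then*

$$\Omega\big(n^{-3}K^{4n-2}\ln(1/\delta)\big)\le m(\mathcal N(n,K),\delta)\le\big\lceil8K^{4n-2}\ln(2/\delta)\big\rceil .$$

*Proof.* In this class $P_L(u)$ is a multiple of $K^{-|u|}$. By the length bound in lemma 4, the learner of theorem 2 can use $g=K^{-(2n-1)}$. This gives the upper bound.

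For the lower bound we use the graph of section 3.2 with $r=1$, but let every transition emit the same letter $a$. Put $\varepsilon=1/K$ and $p=\lceil K/(4n)\rceil/K$, so that $1/(4n)\le p\le1/(2n)$ and $\varepsilon\le p/2$. For $\theta\in\{0,1\}$, the automaton has three moves.

- It stops with probability $p$, or $p+\varepsilon$ in state $n-1$.
- It *advances* with probability $\varepsilon$, from $q<n-1$ to $q+1$ and from $n-1$ to $\theta$.
- Otherwise it *resets* to state $0$.

Let $g_\theta(j)$ indicate that $j$ advances lead from $0$ to $n-1$. The sequences $g_0$ and $g_1$ first differ at $j=2n-2$.

Put $F_\theta(z)=\sum_kp_\theta(a^k)z^k$. Cutting a run at its first reset gives $F_\theta=S_\theta+R_\theta F_\theta$, where

$$S_\theta=\sum_j(\varepsilon z)^j\big(p+\varepsilon g_\theta(j)\big),\qquad R_\theta=z\sum_j(\varepsilon z)^j\big(1-p-\varepsilon-\varepsilon g_\theta(j)\big).$$

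With $\Delta=S_1-S_0$ we have $R_1-R_0=-z\Delta$, and hence

$$F_1-F_0=\frac{\Delta\,(1-zF_0)}{1-R_1}.\tag{3}$$

This series is nonzero, so the two languages differ.

Put $\zeta=(1-p-\varepsilon)^{-1/2}$, and use the submultiplicative norm $\|\sum_k c_kz^k\|=\sum_k|c_k|\zeta^k$. Our choices give $\varepsilon\zeta\le1/2$ and $\zeta^{2n}\le4$. They also give

$$(1-p)^2\zeta^2\le\frac{(1-p)^2}{1-3p/2}\le1-\frac p4 .$$

Consequently

$$1-\|R_\theta\|\ge\frac{1-(1-p)\zeta}{1-\varepsilon\zeta}\ge\frac p8,\qquad\|S_\theta\|\le3p,\qquad\|F_0\|\le24,\qquad\|\Delta\|\le8\varepsilon^{2n-1}.$$

By (3), $\|F_1-F_0\|=O(\varepsilon^{2n-1}/p)$.

Every stopping probability lies in $[p,p+\varepsilon]$, so $p_0(a^k)\ge p\,\zeta^{-2k}$. Therefore

$$\sum_k\frac{(p_1(a^k)-p_0(a^k))^2}{p_0(a^k)}\le\frac{\|F_1-F_0\|^2}p=O\big(n^3K^{-(4n-2)}\big).$$

Lemma 1(1–2) completes the proof. □

## 5 Identification with specific sampling queries

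In a *specific sampling query* [dlHO04], the learner submits a pattern and receives a string drawn from the target conditioned on matching it. We allow any set $X\subseteq\Sigma^*$ as a pattern. If $p_L(X)=0$, the oracle says so.

**Theorem 4.** *Let $n\ge3$ and $K\ge4\sigma$. Identifying $\mathcal D(n,K)$ with confidence $1-\delta$ requires at least $\frac1{48}K^2\sigma^{n-2}\ln(1/\delta)$ adaptive specific sampling queries in the worst case. Conversely, $O(nK^2\sigma^{n+1}\ln(\sigma/\delta))$ queries with patterns $u\Sigma^*$ suffice.*

*Proof.* For the lower bound we use a lock [Ang81] whose opening only slightly changes one law. Let $L_0$ have one state, in which the letter $b$ has probability $\lceil K/4\rceil/K$ and every other letter has probability $1/K$. Its stopping probability is at least $3/8$.

For $w\in\Sigma^{n-2}$, obtain $L_w$ by moving mass $1/K$ from $\#$ to $b$ in the law following the prefix $w$, and nowhere else. One state for each prefix of $w$ and one further state suffice, so $L_w\in\mathcal D(n,K)$.

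We have $p_{L_w}=(1+h_w)\,p_{L_0}$, where $h_w$ vanishes outside $w\Sigma^*$ and $|h_w|\le4/K\le1/2$. Fix a nonempty pattern $X$, and let $\mathbb E$ denote expectation under $L_0$ conditioned on $X$. The divergence of the answer under $L_0$ from the answer under $L_w$ is

$$\ln(1+\mathbb Eh_w)-\mathbb E\ln(1+h_w)\ \le\ \mathbb Eh_w^2\ \le\ 16K^{-2}\,p_{L_0}(w\Sigma^*\mid X).$$

The sets $w\Sigma^*$ are disjoint, so these bounds sum over $w$ to at most $16K^{-2}$. By the chain rule, for some $w$ the transcripts of $m$ queries have divergence at most $16m/(K^2\sigma^{n-2})$. By lemma 1(1), this must be at least $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$.

The upper bound combines two known results. The function $f$ of section 3.1 is computed by a Moore machine with at most $N=n+1$ states.

- Angluin's algorithm [Ang87], with outputs in place of acceptance bits, learns such a machine from $O(\sigma N^2k)$ values when counterexamples have length at most $k$. Its conjectures are minimal machines with strictly increasing numbers of states.
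- A minimal conjecture with $h$ states is correct if and only if it is correct on an explicit set of at most $2h^2\sigma^{N-h+1}$ strings of length at most $2N$ [Vas73, Cho78].

Summing over $h$, we need $O(\sigma^{n+1})$ values of $f$ in all. We obtain $f(u)$ by repeating the query $u\Sigma^*$ and rounding the frequencies of the next symbol. By Hoeffding's inequality, with $O(nK^2\ln(\sigma/\delta))$ repetitions per value, all values are correct with probability at least $1-\delta$. □

For fixed $\sigma$, the two bounds differ by a factor $O(n)$.

## 6 Open questions and conclusions

Three questions remain.

- For fixed $K$, theorem 1 gives the order of the sample complexity but not its leading constant as $\delta\to0$. What is this constant?
- Theorem 3 assumes $K\ge8n$. For fixed $K$, our results only place the cost of nondeterministic automata between the orders $K^{2n}$ and $K^{4n}$. What is the correct base?
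- The learners of section 4 search through the whole class. Can the bound of theorem 3 be attained in time polynomial in the sample?

The impossibility of polynomial identification has been replaced by an exact rate, $K^{2n}\ln(s/\delta)$, with asymptotic constant $32/27$. Restricting probabilities to multiples of $1/K$ thus leaves a cost of $K^2$ per state. For $K\ge4\sigma$, directing the sampling lowers this to $\sigma$ per state, and no choice of patterns lowers it further. These conclusions concern exact identification; the conjectures of [dlHO04] on approximation are a separate matter.
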